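# A weight-free hybrid steepest descent algorithm for infinitely many nonexpansive mappings on a network

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a strongly monotone, Lipschitzian variational inequality over the nonempty common fixed point set of countably many nonexpansive mappings of a Hilbert space. Each mapping is held by one agent of a connected, undirected, locally finite network. We give an algorithm without weights under which every agent converges strongly to the solution. With suitable step sizes and about $\sqrt n$ local evaluations in round $n$ (one suffices for projections), $O(\varepsilon^{-2})$ rounds bring the residuals of all time-averaged iterates, and their differences across all edges, below $\varepsilon$. The constant does not depend on the network, and the order is optimal in the worst case over networks in $\ell_2$. We also determine when weighted averaging works, for an irreducible reversible weight matrix with diagonal bounded away from zero and specified step sizes of order $1/n$. It solves every instance exactly when the expected number of returns of the associated Markov chain is regularly varying of index one.

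**Key-Words:** Hilbert space, nonexpansive mapping, variational inequality, hybrid steepest descent algorithm, infinite network, round complexity

## 1 Introduction

Let $H$ be a real Hilbert space. Let $\{T_i\}_{i\in V}$ be a finite or countable family of nonexpansive self-mappings of $H$ with $C=\bigcap_i Fix(T_i)\ne\emptyset$. Let $F:H\to H$ be $\eta$-strongly monotone and $L$-Lipschitzian, that is,
$$\langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2,\qquad \|Fx-Fy\|\le L\|x-y\|.$$
Then exactly one $x^*\in C$ satisfies
$$\langle Fx^*,z-x^*\rangle\ge0,\qquad\forall z\in C. \tag{1}$$
Throughout, $0<\mu<2\eta/L^2$.

Yamada [1] introduced the hybrid steepest descent method for finite families. Infinite families are often treated through the nested compositions called $W$-mappings [2]. To lower the cost of a step, He and Sun used weighted averages instead.

**Theorem 1** (see [3]). *Let $V=\{1,2,\dots\}$, and let the weights $\omega_k>0$ sum to one. Suppose that $\lambda_n\in(0,1)$, $\lambda_n\to0$, $\sum\lambda_n=\infty$, and either $\sum|\lambda_{n+1}-\lambda_n|<\infty$ or $\lambda_n/\lambda_{n+1}\to1$. Then the iterates*
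$$x_{n+1}=\lambda_n(I-\mu F)x_n+(1-\lambda_n)\frac{\sum_{k\le n}\omega_kT_kx_n}{\sum_{k\le n}\omega_k} \tag{2}$$
*converge strongly to $x^*$.*

Scheme (2) still needs a centre that collects $n$ vectors at step $n$. Its weights also treat the mappings unequally. Residual estimates for schemes of this kind control a weighted sum of squares (see [4] for $W$-mappings), so the guarantee for $T_k$ deteriorates with its weight. This paper asks whether the centre and the weights can both be removed.

Make $V$ a *network*: a connected, undirected, locally finite graph, with adjacency written $i\sim j$. Agent $i$ knows $T_i$ and can exchange messages with its neighbours once per round. All agents know $F$, the parameters, and a starting point $x_0$. The direct analogue of (2) uses a stochastic matrix $P=(p_{ij})$:
$$x^i_{n+1}=\lambda_n(I-\mu F)x^i_n+(1-\lambda_n)\sum_jp_{ij}T_jx^j_n,\qquad x_0^i=x_0. \tag{3}$$
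The choice $p_{ij}=\omega_j$ gives (2) without truncation. Averaging over neighbours underlies the distributed methods of [5–7], which concern finitely many agents. We shall see that with equal weights on the neighbours, and the step sizes (5) below, it fails on every infinite network for some data.

We therefore let the agents exchange half-spaces. For a mapping $T$, define its Halpern iterates by
$$T^{[0]}x=x,\qquad T^{[k]}x=\frac{x+kT(T^{[k-1]}x)}{k+1}.$$
Choose integers $k_n\ge1$, put $x^i_0=u^i_0=x_0$, and iterate
$$\begin{aligned}
y^i_n&=T_i^{[k_n]}x^i_n,\\
W^i_n&=\{z:\langle u^i_n-x^i_n,z-x^i_n\rangle\le0\},\\
K^i_n&=\{z:\|y^i_n-z\|\le\|x^i_n-z\|\}\cap W_n^i\cap\bigcap_{j\sim i}W^j_n,\\
u^i_{n+1}&=\lambda_n(I-\mu F)x^i_n+(1-\lambda_n)u^i_n,\\
x^i_{n+1}&=\Pi_{K^i_n}u^i_{n+1},
\end{aligned} \tag{4}$$
where $\Pi_K$ is the metric projection. In round $n$, agent $i$ evaluates $T_i$ exactly $k_n$ times, broadcasts one half-space, and projects onto an intersection of at most $\deg i+2$ half-spaces.

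The results are as follows.

- On every network, every agent in (4) converges strongly to $x^*$ if $\lambda_n\to0$ and $\sum\lambda_n=\infty$. One evaluation per round is enough (Theorem 10).
- With the step sizes (5), each agent's residual and each edge's disagreement are $O(n^{-1/2})$ in mean square over time, with constants independent of the network. The time averages satisfy these bounds everywhere at once if $k_n\ge\sqrt{n+1}$, or if the $T_i$ are projections (Theorem 11).
- In $\ell_2$ there is a network on which no protocol improves the order $n^{-1/2}$, even with randomization and unlimited messages and computation (Theorem 12).
- For irreducible reversible $P$ with $\inf_i p_{ii}>0$ and the step sizes (5), we find a necessary and sufficient condition for (3) to solve every instance (Theorem 15).

For a single agent and a constant anchor $u_n$, scheme (4) is a method of Haugazeau type [8, 9]. A centralized stochastic version that covers infinite families is given in [10]. Exchanging cuts between neighbours is the idea of cutting-plane consensus [11], which treats optimization in finite dimension with finitely many agents. Here $F$ need not be a gradient, so the agents share no objective value that could force agreement. The edge inequality (11) takes its place. To our knowledge, neither convergence on arbitrary infinite networks nor network-independent bounds for each individual agent were known for (1).

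We use the following notation.

- $f=I-\mu F$, and $q\in(0,1)$ is a Lipschitz constant of $f$. One may take $q=1-\frac12\mu(2\eta-\mu L^2)$ [3, Lemma 10]. We put $\sigma=1-q^2$.
- $R=\max\{\|x_0-x^*\|,\ \mu\|Fx^*\|/(1-q)\}$, and $B$ is the closed ball of radius $R$ about $x^*$. Both $f$ and every $T_i$ map $B$ into itself.
- $\beta(x)=\mu\langle Fx^*,x^*-x\rangle$, so that $\beta\le0$ on $C$.

The step sizes used in the quantitative statements are
$$\lambda_n=\frac a{n+a+1},\qquad a=\frac2\sigma>2. \tag{5}$$

## 2 Preliminaries

The first lemma is standard (see [12]). Part (i) is a form of the variance identity used in [3].

**Lemma 2.** *(i) If $\bar y=\sum\gamma_my_m$ is a convex combination of a bounded countable family, then for all $z$,*
$$\sum\gamma_m\|y_m-z\|^2=\sum\gamma_m\|y_m-\bar y\|^2+\|\bar y-z\|^2.$$

*(ii) If $K$ is nonempty, closed and convex, then $\langle u-\Pi_Ku,z-\Pi_Ku\rangle\le0$ for $z\in K$.*

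*(iii) If $T$ is nonexpansive, $x_m\rightharpoonup z$ and $x_m-Tx_m\to0$, then $Tz=z$.*

**Lemma 3.** *For each $\varepsilon>0$ there are a finite set $S\subset V$ and a constant $M$ such that*
$$\beta(x)\le\varepsilon+M\sum_{k\in S}\|x-T_kx\|,\qquad\forall x\in B.$$

**Proof:** Otherwise, take finite sets $S_m\uparrow V$ and points $x_m\in B$ with $\beta(x_m)>\varepsilon+m\sum_{k\in S_m}\|x_m-T_kx_m\|$. Since $\beta$ is bounded on $B$, we get $x_m-T_kx_m\to0$ for every $k$. A weak cluster point $z$ then lies in $C$ and satisfies $\beta(z)\ge\varepsilon$, contradicting (1). ∎

Suppose that $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. The *length* of an interval $J$ of integers will mean $\sum_{n\in J}\lambda_n$. Call a sequence $c_n\ge0$ *negligible* if $\sum_{n\in J}\lambda_nc_n\to0$ as $\min J\to\infty$, uniformly over intervals of length at most one.

Null sequences are negligible, and so are finite sums of negligible sequences. A nonnegative sequence is also negligible if, for each $\varepsilon>0$, it is bounded by $\varepsilon$ plus a negligible sequence. In particular, square roots of negligible sequences are negligible.

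**Lemma 4.** *If $A_n\ge0$ and $A_{n+1}\le(1-\sigma\lambda_n)A_n+\lambda_nc_n$ with $c_n$ negligible, then $A_n\to0$.*

**Proof:** Divide the large integers into consecutive intervals $[m,m')$ of length between $1/2$ and $1$. Then $A_{m'}\le e^{-\sigma/2}A_m+o(1)$, and $A_n\le A_m+o(1)$ for $m\le n<m'$. ∎

The next inequality comes from the analysis of Halpern's iteration in [13, 14]. We include its short proof.

**Lemma 5.** *Let $T$ be nonexpansive, $k\ge1$ and $y=T^{[k]}x$. Then $\|y-z\|\le\|x-z\|$ for $z\in Fix(T)$, and*
$$\|y-Ty\|\le\frac2k\|x-y\|,\qquad\|x-Tx\|\le4\|x-y\|.$$

**Proof:** The first assertion follows by induction. Put $b_k=x-T^{[k]}x$ and $r_k=(I-T)T^{[k]}x$. Then $b_k=\frac k{k+1}(b_{k-1}+r_{k-1})$, so
$$b_{k-1}-b_k=\frac{b_k}k-r_{k-1}=\frac{b_{k-1}-kr_{k-1}}{k+1}.$$
Nonexpansiveness gives $\|r_k-r_{k-1}\|^2\le2\langle r_k-r_{k-1},b_{k-1}-b_k\rangle$. Pair $r_k$ with the first expression for $b_{k-1}-b_k$, and $r_{k-1}$ with the second. For $\Phi_k=k\|r_k\|^2-2\langle r_k,b_k\rangle$ this yields
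$$\Phi_k/k\le\Phi_{k-1}/(k+1).$$
Since $\Phi_0=0$, we get $\Phi_k\le0$, and hence $\|r_k\|\le2\|b_k\|/k$. Finally, $\|x-Tx\|\le2\|x-y\|+\|y-Ty\|$. ∎

**Lemma 6.** *If $\bar y=\sum\gamma_my_m$ is a convex combination of points of $B$, then*
$$\|\bar y-T_i\bar y\|^2\le4R\sum\gamma_m\|y_m-T_iy_m\|.$$

**Proof:** By Lemma 2(i), the left side equals $\sum\gamma_m(\|y_m-T_i\bar y\|^2-\|y_m-\bar y\|^2)$. In each term, the first norm exceeds the second by at most $\|y_m-T_iy_m\|$, and their sum is at most $4R$. ∎

**Lemma 7** (Enflo [15]). *Let $g:\{-1,1\}^D\to H$ satisfy $\|g(v)-g(w)\|\le\varepsilon$ whenever $v$ and $w$ differ in one coordinate. Then $\|g(v)-g(-v)\|\le\sqrt D\,\varepsilon$ for some $v$.*

**Proof:** Expand $g$ in Walsh functions. The mean of $\|g(v)-g(-v)\|^2$ is $4\sum_{|S|\text{ odd}}\|\hat g(S)\|^2$. The sum over the $D$ directions of the mean squared edge differences is $4\sum_S|S|\,\|\hat g(S)\|^2$, which is at least as large. ∎

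For the last lemma, let $P$ be an irreducible stochastic matrix on $V$ that is *reversible*: $\pi_ip_{ij}=\pi_jp_{ji}$ for some positive numbers $\pi_i$, not necessarily summable. Fix $o\in V$ and normalize $\pi_o=1$. Let $p_{ij}^{(m)}$ be the entries of $P^m$, and let $\tau\ge0$ be the first time at which the Markov chain is at $o$. For $0<s<1$, put
$$U_n=\sum_{m\le n}p^{(m)}_{oo},\qquad G(s)=\sum_{m\ge0}s^mp^{(m)}_{oo},$$
$$\nu_s(i)=(1-s)\sum_{m\ge0}s^mp^{(m)}_{oi},\qquad\varphi_s(i)=\mathbb E_i\,s^\tau.$$
Then $\nu_s$ is a probability measure. Write $\nu_s(\psi)=\sum_i\nu_s(i)\psi(i)$ and $\theta(s)=\nu_s(1-\varphi_s)$. Since $\sum_ms^mp^{(m)}_{io}=\varphi_s(i)G(s)$, reversibility gives
$$\nu_s(i)=(1-s)G(s)\pi_i\varphi_s(i). \tag{6}$$
We say that $U_n$ is *regularly varying of index one* if $U_{\lfloor tn\rfloor}/U_n\to t$ for every $t>0$.

**Lemma 8.** *(i) $U_n$ is regularly varying of index one if and only if $\theta(s)\to0$ as $s\uparrow1$. In that case $G(s)=(1-s)^{-1+o(1)}$.*

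*(ii) Let $g:V\to[0,M]$ satisfy $g(o)=0$, and put $\Gamma(i)=\sum_jp_{ij}(g(i)-g(j))^2$. Then*
$$\nu_s(g)\le M\theta(s)+\Big(\frac{\theta(s)\,\nu_s(\Gamma)}{1-s}\Big)^{1/2}.$$

**Proof:** (i) The Chapman–Kolmogorov equations give $\nu_s(\varphi_s)=(1-s)(G+sG')/G$. Hence
$$\theta(s)=s\Big(1-\frac{(1-s)G'(s)}{G(s)}\Big).$$
By Karamata's Tauberian theorem for power series [16, XIII.5], regular variation of $U_n$ with index one is equivalent to
$$G(1-tr)/G(1-r)\to1/t\quad(r\downarrow0),\qquad\forall t>0. \tag{7}$$
If $(1-s)G'/G\to1$, integration gives (7) and the stated growth of $G$. Conversely, assume (7). By convexity, $rG'(1-r)/G(1-r)$ lies between the quotients
$$\frac{G(1-tr)-G(1-r)}{(1-t)G(1-r)}$$
for $t>1$ and for $t<1$. These tend to $1/t$, and we let $t\to1$.

(ii) Drop the index $s$ and put
$$\mathcal E(\varphi,\psi)=\tfrac12\sum_{i,j}\pi_ip_{ij}(\varphi(i)-\varphi(j))(\psi(i)-\psi(j)).$$
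For bounded $\psi$, this series converges absolutely by (6), and it equals $\sum_i\pi_i\psi(i)(\varphi-P\varphi)(i)$. Away from $o$ we have $\varphi=sP\varphi$. Therefore
$$\nu(\psi)=-sG\,\mathcal E(\varphi,\psi)\quad\text{if }\psi(o)=0,\qquad\text{and so}\qquad\theta=sG\,\mathcal E(\varphi,\varphi). \tag{8}$$
Take $\psi=\varphi g$ and write
$$\psi(i)-\psi(j)=\varphi(i)(g(i)-g(j))+g(j)(\varphi(i)-\varphi(j)).$$
The second term contributes a nonpositive amount to $\nu(\psi)$. The Cauchy–Schwarz inequality, (6) and $\varphi\le1$ now give
$$\nu(\varphi g)^2\le\theta\cdot sG\sum_i\pi_i\varphi(i)^2\Gamma(i)\le\frac{\theta\,\nu(\Gamma)}{1-s}.$$
Finally, $\nu((1-\varphi)g)\le M\theta$. ∎

## 3 Main results

We begin with scheme (4), for arbitrary $\lambda_n\in(0,1)$ and $k_n\ge1$. Put
$$v^i_n=u^i_n-x^i_n,\qquad\delta^i_n=x^i_{n+1}-x^i_n.$$
The superscript is omitted when only one agent is involved. For a given edge $i\sim j$, put
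$$d_n=x^i_n-x^j_n,\qquad e_n=u^i_n-u^j_n,\qquad w_n=v^i_n+v^j_n.$$

**Lemma 9.** *Scheme (4) is well defined. The points $x_n,y_n,u_n$ lie in $B$, and*
$$\|x_n-x^*\|^2+\|v_n\|^2\le\|u_n-x^*\|^2.$$
*For every agent, $\|x_n-y_n\|\le2\|\delta_n\|$ and*
$$\|x_n-z\|^2\le\|u_n-fz\|^2-2\mu\langle Fz,x_n-z\rangle,\qquad\forall z\in C, \tag{9}$$
$$\|\delta_n\|^2\le\|v_{n+1}\|^2-\|v_n\|^2+8R^2\lambda_n. \tag{10}$$
*For every edge,*
$$\|d_n\|^2\le\|e_n\|^2+\|w_{n+1}\|^2-\|w_n\|^2+32R^2\lambda_n, \tag{11}$$
$$\|d_n\|^2\le\|e_n\|^2+4R(\|\delta^i_n\|+\|\delta^j_n\|). \tag{12}$$

**Proof:** Initially $W^j_0=H$. If $C\subset W^j_n$ for all $j$, then Lemmas 5 and 2(ii) give $C\subset K^i_n\subset W^i_{n+1}$. Thus all the projections exist, and
$$\langle u_n-x_n,z-x_n\rangle\le0,\qquad\forall z\in C. \tag{13}$$
With $z=x^*$, this is the first displayed inequality of the lemma. By induction, all the points lie in $B$. Hence $\|v_n\|\le R$ and $\|u_{n+1}-u_n\|\le2R\lambda_n$.

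Inequality (13) can also be written as
$$\|x_n-z\|^2\le\langle u_n-fz,x_n-z\rangle-\mu\langle Fz,x_n-z\rangle,$$
which implies (9).

Since $x_{n+1}\in K_n$, we have $\|y_n-x_{n+1}\|\le\|\delta_n\|$ and $\langle v_n,\delta_n\rangle\le0$. The first fact gives $\|x_n-y_n\|\le2\|\delta_n\|$. The second gives (10):
$$\|v_n\|^2+\|\delta_n\|^2\le\|v_n-\delta_n\|^2=\|v_{n+1}-(u_{n+1}-u_n)\|^2\le\|v_{n+1}\|^2+8R^2\lambda_n.$$

For an edge, both new points lie in both $W_n^i$ and $W_n^j$. Thus the four numbers
$$\langle v^i_n,\delta^i_n\rangle,\quad\langle v^j_n,\delta^j_n\rangle,\quad\langle v^i_n,\delta^j_n-d_n\rangle,\quad\langle v^j_n,\delta^i_n+d_n\rangle$$
are nonpositive. Adding them yields
$$2\langle w_n,\delta^i_n+\delta^j_n\rangle\le2\langle e_n-d_n,d_n\rangle\le\|e_n\|^2-\|d_n\|^2.$$
Since $\|w_n\|\le2R$, this proves (12). It also shows that
$$\|w_n\|^2+\|d_n\|^2-\|e_n\|^2\le\|w_n-\delta^i_n-\delta^j_n\|^2.$$
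The vector on the right differs from $w_{n+1}$ by at most $4R\lambda_n$ in norm, and (11) follows. ∎

Convexity of the squared norm gives two further inequalities:
$$\|e_{n+1}\|^2\le(1-\lambda_n)\|e_n\|^2+q^2\lambda_n\|d_n\|^2, \tag{14}$$
$$\|u_{n+1}-fz\|^2\le(1-\lambda_n)\|u_n-fz\|^2+q^2\lambda_n\|x_n-z\|^2. \tag{15}$$

**Theorem 10.** *Let $\lambda_n\in(0,1)$ satisfy $\lambda_n\to0$ and $\sum\lambda_n=\infty$, and let the integers $k_n\ge1$ be arbitrary. On every network, the sequence $\{x^i_n\}$ generated by (4) converges strongly to $x^*$ for every $i\in V$.*

**Proof:** *Step 1. All residuals are negligible.* Summing (10) over an interval $J$ of length at most one gives $\sum_J\|\delta_n\|^2\le9R^2$. Since $\max_J\lambda_n\to0$, the sequence $\|\delta^i_n\|^2$ is negligible for each $i$. Then so are $\|\delta_n^i\|$ and, by Lemmas 5 and 9, $\|x^i_n-T_ix^i_n\|$.

For an edge, (12) and (14) give
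$$\|e_{n+1}\|^2\le(1-\sigma\lambda_n)\|e_n\|^2+4R\lambda_n(\|\delta^i_n\|+\|\delta^j_n\|).$$
Lemma 4 shows that $e_n\to0$, and then $\|d_n\|$ is negligible by (12). By connectedness, $\|x^i_n-x^k_n\|$ is negligible for all $i,k$. The same holds for
$$\|x^i_n-T_kx^i_n\|\le2\|x^i_n-x^k_n\|+\|x^k_n-T_kx^k_n\|.$$

*Step 2. The anchors converge.* Fix an agent. By Step 1 and Lemma 3, the positive part of $\beta(x_n)$ is negligible. Taking $z=x^*$ in (9) and (15), we find
$$\|u_{n+1}-fx^*\|^2\le(1-\sigma\lambda_n)\|u_n-fx^*\|^2+2q^2\lambda_n\beta(x_n).$$
Hence $u_n\to fx^*$ by Lemma 4. By (9), the sequence $\|x_n-x^*\|$ is negligible.

*Step 3. The iterates converge.* Fix $\varepsilon\in(0,1)$. Let $J_n$ be the longest interval that ends at $n-1$ and has length at most $\varepsilon$. Then $\min J_n\to\infty$, and the length of $J_n$ is eventually at least $\varepsilon/2$. By Step 2, there are indices $m(n)\in J_n$ with $x_{m(n)}\to x^*$. It follows that $v_{m(n)}\to fx^*-x^*$.

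By (10), $\|v_n\|^2\ge\|v_{m(n)}\|^2-8R^2\varepsilon$. Therefore
$$\limsup_n\|x_n-x^*\|^2\le\limsup_n\big(\|u_n-x^*\|^2-\|v_n\|^2\big)\le8R^2\varepsilon.$$
Since $\varepsilon$ is arbitrary, $x_n\to x^*$. ∎

No rate for $\|x_n^i-x^*\|$ can hold for all instances, since a decisive mapping may lie at distance greater than $n$ from $i$. Residuals and disagreements do admit a uniform rate. For the step sizes (5) and a given $n\ge1$, put
$$t_m=m+a,\qquad Z_n=\sum_{m=0}^{n-1}t_m,\qquad\gamma_m=\frac{t_m}{Z_n},\qquad\bar x^i_n=\sum_{m=0}^{n-1}\gamma_mx^i_m.$$

**Theorem 11.** *Run (4) with the step sizes (5) on any network. The following hold for every $n\ge1$, every agent $i$ and every neighbour $j$ of $i$.*

*(i) For arbitrary $k_m\ge1$,*
$$\sum_{m<n}\gamma_m\|x^i_m-T_ix^i_m\|^2\le\frac{1152\,aR^2}n,\qquad\sum_{m<n}\gamma_m\|x^i_m-x^j_m\|^2\le\frac{102\,a^2R^2}n,$$
$$\langle Fz,\bar x^i_n-z\rangle\le\frac{a\|x_0-fz\|^2}{\mu q^2n^2},\qquad\forall z\in C.$$

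*(ii) If $T_i$ is a metric projection, or if $k_m\ge\sqrt{m+1}$ for all $m$, then*
$$\|\bar x^i_n-T_i\bar x^i_n\|\le\frac{34\sqrt a\,R}{\sqrt n},\qquad\|\bar x^i_n-\bar x^j_n\|\le\frac{11aR}{\sqrt n}.$$

**Proof:** *Step 1. Summation formulas.* We have
$$Z_n\ge\tfrac12nt_{n-1}\ge\tfrac12n^2,\qquad\sum_{m<n}t_m\lambda_m\le at_{n-1}.$$
For numbers $b_m\ge0$, summation by parts gives
$$\sum_{m<n}t_m(b_{m+1}-b_m)\le t_{n-1}b_n.$$
Also, $1-\sigma\lambda_m=t_{m-1}/t_{m+1}$. Suppose that $A_{m+1}\le(1-\sigma\lambda_m)A_m+q^2\lambda_mc_m$, with $c_m$ of either sign. Multiplying by $t_mt_{m+1}$ and summing, we obtain
$$t_{n-1}t_nA_n\le a(a-1)A_0+aq^2\sum_{m<n}t_mc_m. \tag{16}$$

*Step 2. Proof of (i).* By (10) and Step 1, $\sum_{m<n}t_m\|\delta_m\|^2\le9aR^2t_{n-1}$. Hence
$$\sum_{m<n}\gamma_m\|x_m-y_m\|^2\le\frac{72aR^2}n, \tag{17}$$
and Lemma 5 gives the first bound.

For an edge, put $c_m=\|w_{m+1}\|^2-\|w_m\|^2+32R^2\lambda_m$. By Step 1,
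$$\sum_{m<n}t_mc_m\le(4+32a)R^2t_{n-1}\le34aR^2t_{n-1}.$$
By (11) and (14), formula (16) applies to $A_m=\|e_m\|^2$, with $A_0=0$. Thus $t_m\|e_m\|^2\le34a^2R^2$ for all $m$. Using (11) once more,
$$\sum_{m<n}t_m\|d_m\|^2\le34a^2R^2n+34aR^2t_{n-1}\le51a^2R^2t_{n-1}.$$
Division by $Z_n$ gives the second bound.

By (9) and (15), formula (16) also applies to $A_m=\|u_m-fz\|^2$ and $c_m=-2\mu\langle Fz,x_m-z\rangle$. Since $A_n\ge0$, the third bound follows.

*Step 3. Proof of (ii).* The edge bound follows from (i) by convexity. So does the residual bound when $T_i$ is a projection, since $\|x-T_ix\|$ is then a convex function of $x$.

Now let $k_m\ge\sqrt{m+1}$. Since $t_m\le a(m+1)$, we have $\sum_{m<n}\gamma_m/k_m^2\le2a/n$. Lemma 5, the Cauchy–Schwarz inequality and (17) give
$$\sum_{m<n}\gamma_m\|y_m-T_iy_m\|\le\frac{24aR}n.$$
By Lemma 6, the point $\bar y=\sum_{m<n}\gamma_my_m$ satisfies $\|\bar y-T_i\bar y\|^2\le96aR^2/n$. Using (17) again,
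$$\|\bar x_n-T_i\bar x_n\|\le2\|\bar x_n-\bar y\|+\|\bar y-T_i\bar y\|\le(2\sqrt{72}+\sqrt{96})\frac{\sqrt a\,R}{\sqrt n}.$$
The numerical factor is less than $34$. ∎

We next show that the order $n^{-1/2}$ cannot be improved. An *$n$-round protocol* is any rule by which agent $i$ determines an output $X^i$ from its name, the whole graph, a common random seed, and the mappings $T_j$ with $\operatorname{dist}(i,j)\le n$. The seed is independent of the mappings, and the output is measurable in the seed. This definition allows unlimited messages and computation, as in [17]. The proof uses the cube as an obstruction, an idea familiar from Lipschitz extension problems [18].

**Theorem 12.** *Let $H=\ell_2$. There is an infinite network with the following property. For every $n$ and every $n$-round protocol, there are metric projections $T_i$ with a common fixed point of norm one such that*
$$\max\Big\{\sup_i\mathbb E\|X^i-T_iX^i\|,\ \sup_{i\sim j}\mathbb E\|X^i-X^j\|\Big\}\ge\frac1{2+4\sqrt{n+1}}.$$

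**Proof:** Join the cube graphs $\{-1,1\}^D$, $D=1,2,\dots$, in a chain by single edges. Distances inside each cube remain Hamming distances. Given $n$, use the cube with $D=16(n+1)$. For a vertex $v$ of this cube, let $C_v$ be the closed ball of radius $1/2$ about $c_v=v/\sqrt D\in\ell_2$.

Define an instance $\mathcal I_v$ as follows. Each vertex $w$ of the cube within distance $n+1$ of $v$ holds $\Pi_{C_w}$, and all other agents hold the identity. For these vertices $w$,
$$\|c_v-c_w\|^2\le4(n+1)/D=1/4.$$
So the unit vector $c_v$ is a common fixed point of $\mathcal I_v$.

Let $Y^w$ be the output of $w$ in $\mathcal I_w$. If $v$ and $w$ are adjacent in the cube, then $\mathcal I_v$ and $\mathcal I_w$ agree within distance $n$ of $w$. Hence $w$ also outputs $Y^w$ in $\mathcal I_v$.

Let $\varepsilon$ be the largest of the finitely many numbers $\mathbb E\operatorname{dist}(Y^v,C_v)$ and $\mathbb E\|Y^v-Y^w\|$, $v\sim w$. Each of them is an expected residual or disagreement in one of the instances. We may assume that $\varepsilon<\infty$.

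The function $g(v)=\mathbb EY^v$ changes by at most $\varepsilon$ along an edge, and $\|g(v)-c_v\|\le\frac12+\varepsilon$. Thus $\|g(v)-g(-v)\|\ge1-2\varepsilon$ for all $v$. Lemma 7 gives $1-2\varepsilon\le4\sqrt{n+1}\,\varepsilon$, which is the assertion. ∎

**Corollary 13.** *Take $F=I$, $\mu=1$ and $x_0=0$, with the step sizes (5). Every agent in (4) converges strongly to the common fixed point of minimum norm. Over all networks and all instances in $\ell_2$ with $\|x^*\|\le1$, the optimal worst-case number of rounds needed to make all residuals and all edge disagreements at most $\varepsilon$ is $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$.*

**Proof:** Take $q=1/2$, so that $a=8/3$ and $R=2\|x^*\|$. Apply Theorems 10, 11(ii) and 12. ∎

**Remark 14.** Large degrees are not essential in Theorem 12. Replace each vertex of the cube by a binary tree of depth $\lceil\log_2D\rceil$ whose nodes all hold the same mapping, and attach the cube edges to distinct leaves. Roots of adjacent trees are at distance $O(\log D)$. The same proof then gives a lower bound of order $1/(\sqrt n\log n)$ on graphs of degree at most three.

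The optimality in Corollary 13 concerns rounds. For general nonexpansive mappings, Theorem 11(ii) spends $O(\varepsilon^{-3})$ evaluations per agent. We do not know whether that number is optimal.

We now return to the averaging scheme (3). The next theorem does not require local finiteness.

**Theorem 15.** *Let $P$ be an irreducible reversible stochastic matrix on $V$ with $\alpha=\inf_ip_{ii}>0$. Fix $o\in V$, $q\in(0,1)$ and the step sizes (5). The following are equivalent.*

*(a) For every problem (1) in which $I-\mu F$ has Lipschitz constant $q$, and every $x_0$, all the sequences $\{x^i_n\}$ in (3) converge strongly to $x^*$.*

*(b) The same holds whenever $H=\mathbb R^2$, the mapping $I-\mu F$ is constant, and each $T_i$ is the projection onto a line or a half-plane.*

*(c) $U_n=\sum_{m\le n}p^{(m)}_{oo}$ is regularly varying of index one.*

**Proof:** Clearly (a) implies (b). Steps 1–3 prove that (c) implies (a), and Step 4 proves that (b) implies (c).

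*Step 1. A local energy estimate.* All iterates of (3) lie in $B$. Put
$$z^i_n=\sum_jp_{ij}T_jx^j_n,\qquad\Delta_n=\sup_i\|x^i_{n+1}-x^i_n\|.$$
As in [19], subtracting consecutive steps gives
$$\Delta_n\le(1-(1-q)\lambda_n)\Delta_{n-1}+2R(\lambda_{n-1}-\lambda_n).$$
Here $\lambda_{n-1}-\lambda_n=\lambda_{n-1}\lambda_n/a$ and $a(1-q)>1$. By induction, $\Delta_n\le M\lambda_n$ for any $M$ with $M\lambda_0\ge2R$ and $M+2R\le a(1-q)M$. Hence $\sup_i\|z^i_n-x^i_n\|=O(\lambda_n)$.

Define
$$\rho_n(i)=\|x^i_n-x^*\|^2,\quad Q_n(i)=\sum_jp_{ij}\|T_jx^j_n-x^i_n\|^2,\quad\Gamma_n(i)=\sum_jp_{ij}\|x^j_n-x^i_n\|^2.$$
Apply Lemma 2(i) with $z=x_n^i$ and with $z=x^*$. Together with $\alpha\|x^i_n-T_ix^i_n\|^2\le Q_n(i)$, this gives, uniformly on $V$,
$$Q_n\le P\rho_n-\rho_n+O(\lambda_n),\qquad\Gamma_n\le2Q_n+\frac2\alpha PQ_n. \tag{18}$$

*Step 2. Agreement on the region visited by the chain.* Let $N\ge2$, $s=1-1/N$ and $\nu=\nu_s$. The definition of $\nu_s$ shows that, for bounded $\psi$,
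$$\nu(P\psi)-\nu(\psi)=\frac{\nu(\psi)-\psi(o)}{N-1}. \tag{19}$$
By (18) and (19), both $\nu(Q_n)$ and $\nu(\Gamma_n)$ are $O(1/N)$, uniformly in $n\ge N$. Apply Lemma 8(ii) to $g_n(i)=\|x^i_n-x^o_n\|$. Since (c) gives $\theta(s)\to0$, we obtain
$$\sup_{n\ge N}\nu(g_n)\to0\qquad(N\to\infty). \tag{20}$$

For fixed $i$, formula (6) gives $N\nu(i)=G(s)\pi_i\varphi_s(i)$. This tends to infinity, because $G(s)\to\infty$ and $\varphi_s(i)$ is positive and nondecreasing in $s$. Hence $Q_N(i)\to0$ and $\Gamma_N(i)\to0$. By irreducibility,
$$x^k_n-x^o_n\to0,\qquad x^o_n-T_kx^o_n\to0,\qquad\forall k\in V.$$
Lemma 3 now gives $\limsup_n\beta(x^o_n)\le0$.

*Step 3. Convergence.* We have
$$x^i_{n+1}-x^*=\big[\lambda_n(fx^i_n-fx^*)+(1-\lambda_n)(z^i_n-x^*)\big]-\lambda_n\mu Fx^*.$$
The inequality $\|b+c\|^2\le\|b\|^2+2\langle c,b+c\rangle$ therefore yields
$$\rho_{n+1}(i)\le q^2\lambda_n\rho_n(i)+(1-\lambda_n)P\rho_n(i)+2\lambda_n\beta(x^i_{n+1}).$$
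In what follows, the error terms are uniform in $n\ge N$ as $N\to\infty$. By (20) and the end of Step 2,
$$\nu(\rho_n)=\rho_n(o)+o(1),\qquad\sum_i\nu(i)\beta(x^i_{n+1})\le o(1).$$
Integrating against $\nu$ and using (19), we get
$$\nu(\rho_{n+1})\le(1-\sigma\lambda_n)\nu(\rho_n)+o(1/N).$$
For large $m$, take $N=\lceil m/2\rceil$ and iterate from $N$ to $m$. Then
$$\rho_m(o)\le\frac{t_{N-1}t_N}{t_{m-1}t_m}\rho_N(o)+o(1).$$
The coefficient tends to $1/4$, so $\limsup_m\rho_m(o)=0$. By Step 2, every agent converges to $x^*$.

*Step 4. Necessity.* Fix $\varepsilon>0$. In $\mathbb R^2$, take $x_0=(1,0)$, $Fx=x-x_0$ and $\mu=1$. Let $T_o(\xi,\zeta)=(0,\zeta)$. For $j\ne o$, let $T_j$ be the projection onto $\{\xi-\zeta\le\varepsilon\}$. Then $x^*=0$.

Write $x^i_n=(\xi_n(i),\zeta_n(i))$. Every $T_j$ maps the closed first quadrant into the part of that quadrant where $\xi-\zeta\le\varepsilon$, and no $T_j$ decreases $\zeta$. For $j\ne o$, the mapping $T_j$ also preserves $\xi+\zeta$. Consequently,
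$$\zeta_{n+1}\ge(1-\lambda_n)P\zeta_n,\qquad\xi_{n+1}-\zeta_{n+1}\le\varepsilon+\lambda_n, \tag{21}$$
$$(\xi_{n+1}+\zeta_{n+1})(i)\ge\lambda_n+(1-\lambda_n)\sum_{j\ne o}p_{ij}(\xi_n+\zeta_n)(j). \tag{22}$$

Let $s\ge1/2$, $N=\lfloor1/(1-s)\rfloor$ and $\psi=1-\varphi_s$. Then $0\le\psi\le1$, $\psi(o)=0$ and $\psi\le1-s+sP\psi$. Moreover, $\lambda_n\ge1/N\ge1-s$ for $n<N$. Induction in (22) gives $\xi_N+\zeta_N\ge\psi$. By (21),
$$\psi\le2\zeta_N+\varepsilon+\lambda_{N-1}. \tag{23}$$

Assume (b), so that $\zeta_n(o)\to0$. Fix a positive integer $K$. For $0\le m\le KN$, (21) implies
$$\zeta_{N+m}(o)\ge(1-\lambda_N)^{KN}(P^m\zeta_N)(o).$$
The coefficient tends to $e^{-aK}>0$, so $\max_{m\le KN}(P^m\zeta_N)(o)\to0$ as $s\uparrow1$.

Now write
$$\theta(s)=(1-s)\sum_{m\ge0}s^m(P^m\psi)(o).$$
The terms with $m>KN$ add up to at most $s^{KN}\le e^{-K/2}$. Applying (23) to the other terms gives
$$\limsup_{s\uparrow1}\theta(s)\le\varepsilon+e^{-K/2}.$$
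Since $\varepsilon$ and $K$ are arbitrary, Lemma 8(i) gives (c). ∎

**Corollary 16.** *On any infinite network, take $p_{ii}=1/2$ and $p_{ij}=1/(2\deg i)$ for $j\sim i$. With the step sizes (5), scheme (3) fails to converge to $x^*$ for some family of projections in $\mathbb R^2$.*

**Proof:** Here $\pi_i=\deg i/\deg o$, and $\pi_ip_{ij}=c:=1/(2\deg o)$ on every edge. The network contains an infinite path $o=i_0,i_1,\dots$ without repeated vertices. By (6), $\varphi_s(i_l)\to0$ as $l\to\infty$. The Cauchy–Schwarz inequality, (6) and (8) give
$$1\le\sum_l\big|\varphi_s(i_l)^2-\varphi_s(i_{l+1})^2\big|\le\frac2c\Big(\mathcal E(\varphi_s,\varphi_s)\sum_i\pi_i\varphi_s(i)^2\Big)^{1/2}\le\frac2{c\,G(s)\sqrt{s(1-s)}}.$$
Hence $G(s)=O((1-s)^{-1/2})$. By Lemma 8(i), condition (c) of Theorem 15 fails. ∎

**Remark 17.** Summable weights $\pi_i$, the counterpart of the weights in Theorem 1, are sufficient for (c), because then $U_n\sim n/\sum_i\pi_i$. They are not necessary. On $V=\{o,1,2,\dots\}$, take $p_{oj}=p_{jo}=2^{-j-1}$ and put the remaining mass on the diagonal. Then $\pi\equiv1$ and
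$$\varphi_s(j)=\big(1+2^{j+1}(1-s)/s\big)^{-1}.$$
By (6), $1/((1-s)G(s))=\log_2\frac1{1-s}+O(1)$, so (7) and (c) hold.

Recurrence of the chain is necessary for (c), since (c) forces $U_n\to\infty$. It is not sufficient, as Corollary 16 shows on $\mathbb Z$ and $\mathbb Z^2$.

Finally, we pass to strict pseudo-contractions, as is done in [3]. Suppose that, for some $\kappa_i\in[0,1)$,
$$\|T_ix-T_iy\|^2\le\|x-y\|^2+\kappa_i\|(I-T_i)x-(I-T_i)y\|^2,\qquad\forall x,y\in H.$$
Then $\kappa_iI+(1-\kappa_i)T_i$ is nonexpansive and has the same fixed points as $T_i$ [3, Lemma 12]. Theorem 10 gives the following result, in which $\sup_i\kappa_i=1$ is allowed.

**Theorem 18.** *Let the agents of a network hold $\kappa_i$-strict pseudo-contractions $T_i$ with a common fixed point. Run (4) with $\kappa_iI+(1-\kappa_i)T_i$ in place of $T_i$, where $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Then every sequence $\{x^i_n\}$ converges strongly to the solution of (1).*
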